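# Exact Mini-Batch Representations of the KL Divergence with Optimally Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Lee (2022) regularized the Donsker–Varadhan and Nguyen–Wainwright–Jordan representations of the KL divergence in order to stabilize mutual information (MI) losses. Their theorem concerns population expectations, and it does not keep gradients from exploding. We strengthen it in both respects. For every batch size $n$ and every $B>1$, we construct a regularized loss whose expected mini-batch value has supremum exactly $D_{\rm KL}(\mathbb P\|\mathbb Q)$ whenever $d\mathbb P/d\mathbb Q\le B$. The loss is concave in the network outputs. On every batch, the gradient of its second term has $\ell_1$-norm at most

$$G_{n,B}=\frac1{1-(1-1/B)^n}\le 1+\frac Bn .$$

This constant is optimal for all $n$ and $B$: with any smaller bound, the supremum can be infinite. We also determine which regularizers of Choi and Lee admit an unbiased mini-batch loss, and we show that exactly one of them attains $G_{n,B}$. In particular, MI with density ratio up to $n$ is represented without bias under the gradient bound $e/(e-1)<1.6$.

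## 1 Introduction

Variational bounds turn the estimation of MI into the training of a statistics network, or critic, and this training is often unstable. Choi and Lee (2022) traced the instability to two symptoms: the outputs of the critic drift, and they explode. Their main theorem states that a penalty on the second term of the Donsker–Varadhan (DV) or Nguyen–Wainwright–Jordan (NWJ) objective leaves its supremum equal to the KL divergence. The penalty removes the drift. They leave the mathematical analysis of explosion open.

Training uses mini-batches, and at the level of a mini-batch the known losses fall into two groups. NWJ and its relatives remain exact, but their gradients grow exponentially with the outputs. MINE, SMILE and InfoNCE have bounded gradients, but their expected values do not represent the KL divergence. To our knowledge, the best way to have both properties has been to cut off the exponential in NWJ at a bound $B$ on the density ratio. The gradient bound is then $B$, which is exponential in the MI and does not improve with the batch size.

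In this paper, we find the exact price of having both properties. We first show that substituting batch averages into the regularized representations never improves on the bound $B$. We then design a regularizer whose mini-batch loss is exact and has gradient bound $G_{n,B}$. This is smaller than $B$ by a factor of at least $(1-1/e)\min(n,B)$. Finally, we prove that no loss has a smaller bound, and that our regularizer is the only one in the family of Choi and Lee to attain it.

## 2 Background & Related works

**Dual representations of $D_{\rm KL}$.** Let $\mathbb P\ll\mathbb Q$ be probability measures on a measurable space $\Omega$, and let $r=d\mathbb P/d\mathbb Q$. MI is the case $\mathbb P=\mathbb P_{XY}$, $\mathbb Q=\mathbb P_X\otimes\mathbb P_Y$. Critics $T:\Omega\to\mathbb R$ are bounded and measurable unless stated otherwise, and we write $z=z(T)=\mathbb E_{\mathbb Q}e^T$.

The DV objective is $\mathbb E_{\mathbb P}T-\log z$ (Donsker and Varadhan, 1975). After a shift of $T$ by one, the NWJ objective is $\mathbb E_{\mathbb P}T-z+1$ (Nguyen et al., 2010). Both have supremum $D_{\rm KL}(\mathbb P\|\mathbb Q)$. With its free constant set to zero, Theorem 1 of Choi and Lee (2022) says that for every distance function $d$,

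$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\sup_T\{\mathbb E_{\mathbb P}T-\log z-d(\log z,0)\}=\sup_T\{\mathbb E_{\mathbb P}T-z+1-d(z,1)\}.\tag{1}$$

These are the ReDV and ReNWJ representations. Birrell et al. (2022) tighten population objectives by optimizing over transformations of the critic. Bach (2026) replaces the exponential term by a continuum of least-squares problems.

**Mini-batch losses.** A batch consists of independent positives $U_1,\dots,U_m\sim\mathbb P$ and negatives $V_1,\dots,V_n\sim\mathbb Q$. We call $n$ the batch size and write

$$s_i=T(U_i),\qquad t_j=T(V_j),\qquad \bar s=\frac1m\sum_i s_i,\qquad \hat z=\frac1n\sum_je^{t_j}.$$

MINE (Belghazi et al., 2018) uses $\bar s-\log\hat z$, and SMILE (Song and Ermon, 2020) clips the exponentials in $\hat z$. Choi and Lee use

$$\hat I_{\rm ReMINE}=\bar s-\log\hat z-\lambda(\log\hat z)^2,\qquad \hat I_{\rm ReNWJ}=\bar s-\hat z+1-\lambda(\log\hat z)^2,\qquad\lambda>0 .$$

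TUBA (Poole et al., 2019) and FLO (Guo et al., 2022) are exact at every batch size, but they keep an unbounded exponential term. InfoNCE (van den Oord et al., 2018) has bounded gradients, but its supremum is a multi-way Jensen–Shannon divergence, approached at $T=\log r$ (Ryu et al., 2025). The anchored InfoNCE of Ryu et al. removes the drift and recovers $r$. At a finite batch size its value is again a different divergence.

**Variance problem of MI estimators.** McAllester and Stratos (2020) and Song and Ermon (2020) show that these estimators need a number of samples exponential in the MI. Those results concern confidence bounds and variance. We ask instead how small the gradient can be made on every batch without introducing bias.

**Ideas used from elsewhere.** Log-sum-exp is the expectation of a maximum perturbed by Gumbel noise, and perturbed maxima are a standard source of convex losses (Hazan and Jaakkola, 2012; Berthet et al., 2020). Our second term is a maximum perturbed by exponential noise. The associated selection rule is a form of rejection sampling, and is closely related to the permute-and-flip mechanism of differential privacy (McKenna and Sheldon, 2020; Ding et al., 2021). Replacing logarithms of counts by harmonic numbers is familiar from entropy estimation (Grassberger, 2003). Our classification results use arguments on symmetric unbiased estimators that go back to Halmos (1946) and Hoeffding (1977).

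## 3 Instability of Mini-Batch MI Bounds

We first make the two requirements precise. Throughout, $B>1$ and $M=\log B$.

**Definition 1.** A *batch loss* is a function $K:\mathbb R^m\times\mathbb R^n\to\mathbb R$ of the outputs $(s,t)$, to be maximized.

- Its *gradient bound* is the least $G\in[0,\infty]$ such that $|K(s,t)-K(s,t')|\le G\|t-t'\|_\infty$ for all $s,t,t'$. For differentiable $K$, this is $\sup\|\nabla_tK\|_1$.
- It is *faithful up to $B$* if, for every pair on a finite space with $0<r\le B$, the map $T\mapsto\mathbb EK(s,t)$ is maximized at $T=\log r$ and its maximum is $D_{\rm KL}(\mathbb P\|\mathbb Q)$.

MINE has gradient bound $1$. The gradient bounds of NWJ, ReMINE and ReNWJ are infinite.

**One-hot dataset.** Following Choi and Lee, let $X=Y$ be uniform on $N$ points. Then $r=N$ on the diagonal, $r=0$ off it, and $I(X,Y)=\log N$. On this example both identities in (1) fail for the mini-batch losses, in opposite directions.

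**Proposition 1.** *On the one-hot dataset with $N\ge 2n$,*

$$\sup_T\mathbb E\hat I_{\rm ReMINE}\ge\frac N{16\lambda n},\qquad \sup_T\mathbb E\hat I_{\rm ReNWJ}\le\log N-\min\Big(\frac\lambda2,\frac1{2e}\Big).$$

**Changing the distance does not help.** Substituting $\hat z$ for $z$ in (1) always gives a loss of the form $\bar s-\Phi(\hat z)$. The next result covers all such losses. It also covers all losses that ignore a common shift of the outputs, such as MINE and InfoNCE.

**Proposition 2.** *Let $K$ be faithful up to $B$.*

*(a) $K$ is not invariant under adding one constant to all of its arguments.*

*(b) If $K=\bar s-\Phi(\hat z)$, then $\Phi(z)=z-1$ on $(0,B)$. In particular, the gradient bound of $K$ is at least $B$.*

Thus an exact loss has to fix the additive constant of the critic, as Choi and Lee proposed. To improve on NWJ, however, its second term cannot be a function of $\hat z$ alone.

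## 4 Stabilizing the MI Bounds

We now introduce the new representation and state its properties. All proofs are in the Appendix.

**Regularized representation.** For outputs $t\in\mathbb R^n$, put $p_j=e^{t_j}/B$ and define

$$\Lambda(t)=\int_0^1\frac{1-\prod_{j=1}^n(1-up_j)_+}{u}\,du,\qquad \Psi_{n,B}(t)=G_{n,B}\big(\Lambda(t)-\Lambda(0)\big).\tag{2}$$

When all $t_j\le M$, this has a simple meaning. Accept each negative independently with probability $p_j$. Then $\Lambda(t)$ is the expected value of the harmonic number $H_k=1+\frac12+\dots+\frac1k$ of the number $k$ of accepted negatives, with $H_0=0$. We therefore call $\bar s-\Psi_{n,B}(t)$ the *harmonic loss*. Its expected value is

$$J_{n,B}(T)=\mathbb E_{\mathbb P}T-\mathbb E\,\Psi_{n,B}\big(T(V_1),\dots,T(V_n)\big).$$

Since $\Lambda\ge0$ and (2) makes sense at $p_j=0$, the objective is also defined for every $T:\Omega\to[-\infty,\infty)$ with $\mathbb E_{\mathbb P}|T|<\infty$. We allow such critics for the harmonic loss. The suprema below are the same with or without them.

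**Theorem 1.** *Let $n\ge1$ and $B>1$.*

*(a) $\Psi_{n,B}$ is convex and nondecreasing, and the harmonic loss has gradient bound $G_{n,B}$. For every pair with $r\le B$,*

$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\sup_T J_{n,B}(T)=J_{n,B}(\log r).$$

*(b) Let $\Psi:\mathbb R^n\to\mathbb R$ be any function for which $\bar s-\Psi(t)$ has gradient bound less than $G_{n,B}$. Then $\sup_T\mathbb E[\bar s-\Psi(t)]=+\infty$ for some pair with $r\le B$.*

*(c) Every continuous batch loss that is faithful up to $B$ has gradient bound at least $G_{n,B}$, whatever the number of positives.*

Parts (a) and (b) describe a sharp transition. Below $G_{n,B}$, no choice of the second term keeps the supremum finite. At $G_{n,B}$, there is a choice that makes it exact. Part (c) shows that a nonlinear use of the positives does not lower the threshold.

**Solving the explosion problem.** If $T_\theta$ is $L$-Lipschitz in $\theta$, then the harmonic loss is $(1+G_{n,B})L$-Lipschitz in $\theta$. This holds on every batch, however large the outputs become. From $(1-1/B)^n\le e^{-n/B}$ we get

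$$G_{n,B}\le\frac1{1-e^{-n/B}}\le1+\frac Bn .$$

Equivalently, under a gradient bound $G>1$, the largest density ratio that can be represented exactly is

$$\frac1{1-(1-1/G)^{1/n}}\sim\frac n{\log\frac G{G-1}}\qquad(n\to\infty).$$

For the losses of Proposition 2(b), it is only $G$.

**Solving the drifting problem.** On critics bounded above by $M$, the expected harmonic loss is itself a ReDV objective. Define

$$d_{n,B}(a)=G_{n,B}\int_0^a\Big[(1-1/B)^n-(1-e^b/B)^n\Big]db,\qquad a\le M .$$

The integrand has the sign of $b$, so $d_{n,B}(a)>0$ for $a\neq0$.

**Theorem 2.** *For every $\mathbb P\ll\mathbb Q$ and every critic $T\le M$,*

$$J_{n,B}(T)=\mathbb E_{\mathbb P}T-\log z-d_{n,B}(\log z).\tag{3}$$

*The sequence $J_{n,B}(T)$ is nondecreasing in $n$. It equals the NWJ objective at $n=1$ and converges to the DV objective.*

So the identity that (1) gives for population expectations holds here for the expected loss of a finite batch. On these critics, the objective is also at least as tight as every ReNWJ objective.

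**Unbounded density ratios.** By Theorem 1(c), no loss with a finite gradient bound is faithful for all $B$. Capping the positive outputs gives a loss that is valid for all pairs. Let

$$\tilde J_{n,B}(T)=\mathbb E_{\mathbb P}\min(T,M)-\mathbb E\,\Psi_{n,B}\big(T(V_1),\dots,T(V_n)\big).$$

The corresponding loss is still concave and has the same gradient bound.

**Theorem 3.** *For every $\mathbb P\ll\mathbb Q$,*

$$\mathbb E_{\mathbb P}\log\min(r,B)\le\sup_T\tilde J_{n,B}(T)\le D_{\rm KL}(\mathbb P\|\mathbb Q).$$

*If $r\le B$, then $\log r$ is the only maximizer, up to $\mathbb Q$-null sets. With $B=n\ge2$, the gradient bound is less than $e/(e-1)$, and the supremum converges to $D_{\rm KL}(\mathbb P\|\mathbb Q)\in[0,\infty]$ as $n\to\infty$.*

**Which regularizers survive mini-batching.** Every objective in (1) has the form $\mathbb E_{\mathbb P}T-\pi(z)$, where $\pi(z)\ge\log z$ and $\pi(1)=0$. We say that $\Psi:(-\infty,M]^n\to\mathbb R$ *realizes* $\pi$ if $\mathbb E\Psi(t)=\pi(z(T))$ for every finitely supported $\mathbb Q$ and every $T\le M$.

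**Theorem 4.** *Let $\pi:(0,B]\to\mathbb R$ satisfy $\pi(z)\ge\log z$ and $\pi(1)=0$. Then $\pi$ can be realized with $n$ negatives if and only if it is a polynomial of degree at most $n$. In that case, write*

$$\pi(z)=\sum_{k=0}^nc_k\binom nk\Big(\frac zB\Big)^k\Big(1-\frac zB\Big)^{n-k}.$$

*The least gradient bound of a realization is $\max_{1\le k\le n}k|c_k-c_{k-1}|$. This number is at least $G_{n,B}$, with equality only for $\pi(z)=\log z+d_{n,B}(\log z)$.*

**Variance of the second term.** The small gradient is not paid for with a large variance.

**Theorem 5.** *For every critic $T\le M$, we have $\operatorname{Var}\Psi_{n,B}(t)\le\sqrt2\,G_{n,B}^2$. If $r\le B$ and $T=\log r$, then $\operatorname{Var}\Psi_{n,B}(t)\le3.5\,\mathbb E_{\mathbb Q}[r^2]/n$.*

For comparison, the second term of NWJ has variance $(\mathbb E_{\mathbb Q}[r^2]-1)/n$ at $T=\log r$. Over critics $T\le M$, its variance can approach $B^2/(4n)$.

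## 5 Comparison with Existing MI Bounds

For MI, the negatives can be taken from the batch itself, as in InfoNCE. Given independent pairs $(x_i,y_i)_{i=1}^{n+1}$ from $\mathbb P_{XY}$, let

$$\hat I_{\rm H}=\frac1{n+1}\sum_{i=1}^{n+1}\Big[T(x_i,y_i)-\Psi_{n,B}\big((T(x_i,y_j))_{j\ne i}\big)\Big].$$

**Corollary 1.** *If $r\le B$, then $\sup_T\mathbb E\hat I_{\rm H}=I(X,Y)$, and the supremum is attained at $\log r$. The gradient bound in the off-diagonal outputs is at most $G_{n,B}$.*

Consider the benchmark of Choi and Lee with $N$ balanced classes, where $r\in\{0,N\}$ and $I(X,Y)=\log N$. Their settings use batches of $N$ pairs, with $N=10$ or $N=100$. Taking $n=N-1$ and $B=N$, and applying each loss row by row, gives the following values. They are calculated, not measured.

| Loss | Supremum of the expected loss | Gradient bound |
|---|---|---|
| MINE | $+\infty$ | $1$ |
| InfoNCE | below $\log N-0.42$ | $1$ |
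| NWJ | $\log N$ | $\infty$ |
| NWJ, extended linearly above $\log N$ | $\log N$ | $10$ or $100$ |
| Harmonic loss | $\log N$ | $1.63$ or $1.59$ |

The MINE entry follows from the proof of Theorem 1(b). The InfoNCE supremum is $\log N-\mathbb E\log(1+\mathrm{Bin}(N-1,1/N))$, and the binomial variable is nonzero with probability greater than $0.61$. The linearly extended NWJ term is $\Psi_{1,N}$, averaged over the negatives.

## 6 Conclusion

We extended the regularized dual representations of the KL divergence from population expectations to mini-batches of every size. The harmonic loss is exact, concave in the outputs, and free of exploding gradients, and its capped version has a unique maximizer. Its gradient bound $1/(1-(1-1/B)^n)$ is the smallest possible. Among the regularizers of Choi and Lee, it singles out one.

## Limitations and Future works

Our results concern objectives and their gradients. We report no experiments, and we do not prove that the training of a nonconvex network converges. Exactness requires a bound on the density ratio, which Theorem 1(c) shows to be unavoidable. The statistical limits of McAllester and Stratos (2020) still apply. When $n\gg B$, the penalty $d_{n,B}$ is very flat near zero, so choosing $B$ of order $n$ should give a stronger pull against drift.

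Our lower bounds treat $n$ independent negatives. A batch of pairs contains about $n^2$ dependent negatives, and we do not know whether using them jointly allows exactness for larger density ratios.

## References

- F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.
- M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.
- Q. Berthet et al. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- J. Birrell, M. A. Katsoulakis, and Y. Pantazis. Optimizing variational representations of divergences and accelerating their statistical estimation. *IEEE Trans. Inf. Theory*, 2022.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- K. Choi and S. Lee. Combating the instability of mutual information-based losses via regularization. *UAI*, 2022. arXiv:2011.07932.
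- Z. Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv preprint, 2021.
- M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.
- P. Grassberger. Entropy estimates from insufficient samplings. arXiv preprint, 2003.
- Q. Guo et al. Tight mutual information estimation with contrastive Fenchel–Legendre optimization. *NeurIPS*, 2022.
- P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.*, 1977.
- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- R. McKenna and D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. *NeurIPS*, 2020.
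- X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv preprint, 2018.
- B. Poole et al. On variational bounds of mutual information. *ICML*, 2019.
- J. J. Ryu, P. Yeddanapudi, X. Xu, and G. W. Wornell. Contrastive predictive coding done right for mutual information estimation. arXiv:2510.25983, 2025.
- J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

## Appendix A: Proofs

### A.1 Properties of the harmonic loss

Let $E_1,\dots,E_n$ be independent standard exponential variables, independent of the batch, and put

$$Z(t)=\max\{0,\ t_1-M+E_1,\ \dots,\ t_n-M+E_n\}.$$

**Lemma 1.**

*(i) $\Lambda(t)=\mathbb EZ(t)$. Hence $\Lambda$ is nonnegative, convex, nondecreasing, and $1$-Lipschitz for $\|\cdot\|_\infty$.*

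*(ii) If all $t_j\le M$, then $\Lambda(t)=\mathbb EH_S$, where $S$ is a sum of independent $\mathrm{Bernoulli}(p_j)$ variables.*

*(iii) If $T\le M$, then $\mathbb E\Psi_{n,B}(t)=\pi_n(z(T))$, where*

$$\pi_n(z)=G_{n,B}\int_1^z\frac{1-(1-v/B)^n}{v}\,dv .$$

*Proof.* (i) For $a\ge0$, we have $\Pr(Z(t)\le a)=\prod_j(1-p_je^{-a})_+$. Integrate the tail of $Z(t)$ and substitute $u=e^{-a}$. The four properties hold for $Z$ at each value of the noise, so they hold for its mean.

(ii) We have $\mathbb E(1-u)^S=\prod_j(1-up_j)$ and $\int_0^1u^{-1}\big(1-(1-u)^k\big)du=H_k$.

(iii) The positive parts in (2) are inactive, and the $p_j$ are independent with mean $z/B$. Therefore

$$\mathbb E\Lambda(t)=\int_0^1\frac{1-(1-uz/B)^n}u\,du=\int_0^z\frac{1-(1-v/B)^n}v\,dv .$$

The constant $\Lambda(0)$ is the same integral with $z=1$. ∎

If $T\le M$ is unbounded below, the bounded critics $T_k=\max(T,-k)$ satisfy $\mathbb E_{\mathbb P}T_k\to\mathbb E_{\mathbb P}T$ and $z(T_k)\to z(T)$. By (iii), $J_{n,B}(T_k)\to J_{n,B}(T)$. All our lower bounds on the suprema use critics $T\le M$, and all our upper bounds hold for the extended class. So the two classes of critics give the same suprema.

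### A.2 Proof of the representation: Theorem 1(a) and (b)

*Proof of (a).* Write $G=G_{n,B}$. By Lemma 1(i), $\Psi_{n,B}$ is convex, nondecreasing and $G$-Lipschitz.

Let $T^*=\log r\le M$. It is $\mathbb P$-integrable because $r|\log r|$ is bounded. Since $z(T^*)=1$, Lemma 1(iii) gives $\mathbb E\Psi_{n,B}(t^*)=0$, where $t_j^*=T^*(V_j)$. Hence $J_{n,B}(T^*)=D_{\rm KL}(\mathbb P\|\mathbb Q)$.

It remains to show that no critic has a larger value. Let $j^*\in\{1,\dots,n\}$ be the index that attains the maximum in $Z(t^*)$, and put $j^*=0$ if $Z(t^*)=0$. Ties have probability zero. Write $p_j^*=r(V_j)/B\le1$. Conditioning on the value $a>0$ of $t_j^*-M+E_j$ gives

$$\Pr(j^*=j\mid V_1,\dots,V_n)=\int_0^\infty p_j^*e^{-a}\prod_{l\ne j}(1-p_l^*e^{-a})\,da=p_j^*\int_0^1\prod_{l\ne j}(1-up_l^*)\,du .$$

The $p_l^*$ are independent with mean $1/B$, and

$$\int_0^1(1-u/B)^{n-1}du=\frac Bn\big(1-(1-1/B)^n\big)=\frac B{nG}.$$

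Consequently, for every measurable $A$ and every $j\ge1$,

$$\Pr(j^*=j,\ V_j\in A)=\frac1{nG}\int_Ar\,d\mathbb Q=\frac{\mathbb P(A)}{nG}.\tag{4}$$

Now let $T$ be any critic with $\mathbb E_{\mathbb P}|T|<\infty$. Bounding the maximum in $Z(t)$ from below by its entry at $j^*$, we obtain

$$Z(t)\ge Z(t^*)+\sum_{j=1}^n\mathbf 1\{j^*=j\}\,(t_j-t_j^*).$$

By (4), the sum is integrable and has mean $G^{-1}\mathbb E_{\mathbb P}(T-T^*)$. Taking expectations and multiplying by $G$ gives

$$\mathbb E\Psi_{n,B}(t)\ge\mathbb E\Psi_{n,B}(t^*)+\mathbb E_{\mathbb P}(T-T^*)=\mathbb E_{\mathbb P}T-D_{\rm KL}(\mathbb P\|\mathbb Q).$$

This is the inequality $J_{n,B}(T)\le D_{\rm KL}(\mathbb P\|\mathbb Q)$. By part (b), proved next, the gradient bound is exactly $G$. ∎

*Proof of (b).* Let the gradient bound be $G<G_{n,B}$. Choose $\mathbb Q$ and a set $A$ with $\mathbb Q(A)=1/B$, and let $\mathbb P=\mathbb Q(\cdot\mid A)$. Then $r\le B$. For integer $B$, the one-hot dataset is such a pair.

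Take $T=a\mathbf 1_A$ with $a>0$. Then $\bar s=a$. Moreover, $\|t\|_\infty=a$ if some negative lies in $A$, and $t=0$ otherwise. The first event has probability $1/G_{n,B}$. Hence

$$\mathbb E[\bar s-\Psi(t)]\ge a\,(1-G/G_{n,B})-\Psi(0),$$

which tends to $+\infty$ with $a$. ∎

### A.3 Extension to arbitrary losses: Theorem 1(c)

Call a finitely supported law $\nu$ on $(-\infty,M)$ *normalized* if $\int e^x\nu(dx)=1$, and put $\mu(dx)=e^x\nu(dx)$. For the pair $(\mu,\nu)$, the identity function is the log density ratio, and $D_\nu:=D_{\rm KL}(\mu\|\nu)=\int xe^x\nu(dx)$. Define

$$k_\nu(x)=\sum_{j=1}^n\mathbb E\,K(s,t_1,\dots,t_{j-1},x,t_{j+1},\dots,t_n),$$

where the $s_i\sim\mu$ and $t_l\sim\nu$ are independent.

**Lemma 2.** *If $K$ is faithful up to $B$, then $k_\nu(x)=nD_\nu+1-e^x$ for every normalized $\nu$ and every $x<M$.*

*Proof.* First let $x$ be in the support of $\nu$. For small $\epsilon$ of either sign, $\nu_\epsilon=\nu+\epsilon(\delta_x-\nu)$ is a probability measure with $0<d\mu/d\nu_\epsilon\le B$. Apply faithfulness to $(\mu,\nu_\epsilon)$ with the identity critic. The smooth function

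$$\epsilon\mapsto D_{\rm KL}(\mu\|\nu_\epsilon)-\mathbb E_{\mu,\nu_\epsilon}K$$

is nonnegative and vanishes at $0$. Its derivative at $0$, which is $(1-e^x)-(k_\nu(x)-nD_\nu)$, must therefore be zero.

For a general $x<M$, choose a normalized $\nu'$ on at most two points whose support contains $x$. The identity holds for $(1-\epsilon)\nu+\epsilon\nu'$ when $0<\epsilon<1$. Both sides are polynomials in $\epsilon$, so it also holds at $\epsilon=0$. ∎

*Proof of Theorem 1(c).* Let $K$ have gradient bound $G<\infty$. Fix $0<a<b<M$ and $0<q<e^{-b}$. For an integer $L\ge1$, put $h=(b-a)/L$ and

$$\nu=(1-q)\delta_c+\frac qL\sum_{l=0}^{L-1}\delta_{a+lh},$$

where $c$ is chosen to make $\nu$ normalized. Then $(1-qe^b)/(1-q)\le e^c\le1$, so all atoms stay in a fixed compact set as $L\to\infty$.

Let $\nu'$ be obtained from $\nu$ by moving each atom $a+lh$ up by $h$. Then $\nu'-\nu=\frac qL(\delta_b-\delta_a)$. Keep the law $\mu=e^x\nu$ of the positives fixed, and set

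$$\Delta=\mathbb E_{\mu,\nu'}K-\mathbb E_{\mu,\nu}K .$$

Expand $(\nu+(\nu'-\nu))^{\otimes n}$. Since $K$ is bounded on compact sets, the terms of order two and higher contribute $O(L^{-2})$. By Lemma 2,

$$\Delta=\frac qL\big(k_\nu(b)-k_\nu(a)\big)+O(L^{-2})=-\frac qL(e^b-e^a)+O(L^{-2}).$$

On the other hand, couple the two batches by moving each negative together with its atom. They differ only if some negative is not equal to $c$, and then they are at $\|\cdot\|_\infty$-distance $h$. Thus

$$|\Delta|\le G\,\frac{b-a}L\,\big(1-(1-q)^n\big).$$

Multiplying by $L$ and letting $L\to\infty$, we get

$$G\big(1-(1-q)^n\big)\ge q\,\frac{e^b-e^a}{b-a}\ge qe^a .$$

Let $q\uparrow e^{-b}$, and then let $a,b\uparrow M$. The result is $G\,(1-(1-1/B)^n)\ge1$. ∎

### A.4 Instability of the existing losses

*Proof of Proposition 1.* Let $A$ be the diagonal and $q=\mathbb Q(A)=1/N$, so that $nq\le1/2$.

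For ReMINE, take $T=a\mathbf 1_A$ with $a\ge0$. Then $0\le\log\hat z\le a$, and $\log\hat z=0$ unless some negative lies in $A$. Hence

$$\mathbb E\hat I_{\rm ReMINE}\ge a-nq(a+\lambda a^2)\ge a/2-\lambda nqa^2 .$$

The maximum of the right side is $1/(16\lambda nq)$.

For ReNWJ, let $T$ be arbitrary and put $b=\mathbb E_{\mathbb Q}[e^T\mid A^c]$. Since $x-qe^x+1\le\log N$ for all $x$,

$$\mathbb E\hat I_{\rm ReNWJ}\le\log N-(1-q)b-\lambda\,\mathbb E(\log\hat z)^2 .$$

If $b\ge1/e$, then $(1-q)b\ge1/(2e)$. Otherwise, condition on the event that no negative lies in $A$, which has probability at least $1/2$. By Jensen's inequality, the conditional mean of $\log\hat z$ is at most $\log b<-1$. Hence $\mathbb E(\log\hat z)^2\ge1/2$. ∎

*Proof of Proposition 2.* (a) Fix $0<a<1<b<B$, and let $T=(\log a,\log b)$ on $\Omega=\{0,1\}$. For $z$ near $1$, define $\mathbb Q_z(1)=(z-a)/(b-a)$ and $\mathbb P_z=e^T\mathbb Q_z/z$. The log density ratio is $T-\log z\le M$. If $K$ were shift invariant, faithfulness would give

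$$\mathbb E_{\mathbb P_z,\mathbb Q_z}K(s,t)=\mathbb E_{\mathbb P_z}T-\log z$$

for the fixed critic $T$. Both expectations are rational functions of $z$. But $\log z$ is not rational on any interval.

(b) Put $F(x)=\Phi(1+x/n)-x/n$. We must show that $F=0$ on $(-n,n(B-1))$. Let $W_1,W_2,\dots$ be independent copies of $e^\xi$, where $\xi$ has a normalized law $\nu$. For $K=\bar s-\Phi(\hat z)$, Lemma 2 states that

$$\mathbb E F\Big(w-1+\sum_{l=1}^{k}(W_l-1)\Big)=0\qquad\text{for all }w\in(0,B)\tag{5}$$

when $k=n-1$. Apply this to the law $(1-\epsilon)\delta_0+\epsilon\nu$. The result is a vanishing polynomial in $\epsilon$. Its coefficients in the basis $\binom{n-1}k\epsilon^k(1-\epsilon)^{n-1-k}$ are the left sides of (5). So (5) holds for every $0\le k\le n-1$.

We show by induction that $F=0$ on $I_k=(-k,k(B-1))$ for $1\le k\le n$. Equation (5) with $k=0$ gives the claim for $I_1$.

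Assume the claim for $I_k$, where $1\le k\le n-1$. Given $w\in(0,B)\setminus\{1\}$, let $W$ have mean one and take two values: $w$, and a point of $(0,B)$ on the other side of $1$. If some $W_l\ne w$, the argument of $F$ in (5) has at most $k$ positive terms and at most $k$ negative terms, so it lies in $I_k$. Only the outcome $W_1=\dots=W_k=w$ remains, and (5) gives $F((k+1)(w-1))=0$. This proves the claim for $I_{k+1}$.

Finally, on the diagonal $t=(x,\dots,x)$ with $x<M$, the second term is $e^x-1$. Its slope tends to $B$ as $x\uparrow M$. ∎

### A.5 Drifting, unbounded ratios, and MI

*Proof of Theorem 2.* Both $\pi_n(e^a)-a$ and $d_{n,B}(a)$ vanish at $a=0$. Both have derivative $G_{n,B}(1-(1-e^a/B)^n)-1$. So they are equal, and (3) follows from Lemma 1(iii).

Put $x=1-z/B$ and $y=1-1/B$. Then

$$\pi_n'(z)=\frac{1-x^n}{z\,(1-y^n)}=\frac{\sum_{k<n}x^k}{\sum_{k<n}y^k}.$$

This is the average of $(x/y)^k$ over $0\le k<n$, with weights $y^k$. It is nonincreasing in $n$ for $z\ge1$, and nondecreasing in $n$ for $z\le1$. In both cases $\pi_n(z)=\int_1^z\pi_n'$ is nonincreasing in $n$.

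Also $\pi_1(z)=z-1$, and $\pi_n'(z)\to1/z$ uniformly on compact subsets of $(0,B]$. Hence $\pi_n(z)\to\log z$. ∎

*Proof of Theorem 3.* Monotonicity of $\Lambda$ gives $\tilde J_{n,B}(T)\le J_{n,B}(\min(T,M))$. By (3), the right side is at most the DV objective of $\min(T,M)$. This proves the upper bound.

For the lower bound, take $T=\log\min(r,B)$. Then $z\le1$, so $\pi_n(z)\le0$ and $\tilde J_{n,B}(T)\ge\mathbb E_{\mathbb P}\log\min(r,B)$.

Now suppose that $r\le B$ and that $T$ is a maximizer. The function $\Lambda$ is strictly increasing in each coordinate, because the integrand in (2) is strictly increasing in $p_j$ for small $u$. If $\mathbb Q(T>M)>0$, the first inequality of this proof would be strict, contradicting maximality. So $T\le M$ almost everywhere. With $\mathbb Q_T=e^T\mathbb Q/z$, equation (3) gives

$$0=D_{\rm KL}(\mathbb P\|\mathbb Q)-\tilde J_{n,B}(T)=D_{\rm KL}(\mathbb P\|\mathbb Q_T)+d_{n,B}(\log z).$$

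Both terms are nonnegative. Hence $z=1$ and $\mathbb Q_T=\mathbb P$, that is, $e^T=r$.

For $B=n$, we have $(1-1/n)^n<1/e$, so $G_{n,n}<e/(e-1)$. The lower bound increases to $D_{\rm KL}(\mathbb P\|\mathbb Q)$ by monotone convergence. ∎

*Proof of Corollary 1.* Condition on $x_i=x$. Then $y_i$ has law $r(x,\cdot)\mathbb P_Y$, and the other $y_j$ are $n$ independent draws from $\mathbb P_Y$. By Theorem 1(a), the conditional mean of the $i$-th summand is at most $D_{\rm KL}(r(x,\cdot)\mathbb P_Y\|\mathbb P_Y)$, with equality at $T=\log r$. Averaging over $x$ gives $I(X,Y)$.

The bounded critics $\max(\log r,-k)$ approach this value by dominated convergence. An average of $G_{n,B}$-Lipschitz functions is $G_{n,B}$-Lipschitz. ∎

### A.6 Classification of the regularizers

*Proof of Theorem 4.* Suppose that $\Psi$ realizes $\pi$. Let $e^T$ take the two values $w<B$ and $B$. Then $\mathbb E\Psi(t)$ is a polynomial of degree at most $n$ in the probability of $B$, and $z$ is affine in that probability. So $\pi$ is a polynomial of degree at most $n$ on $[w,B]$. As $w>0$ is arbitrary, the same holds on $(0,B]$.

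Conversely, let $\pi$ have coefficients $c_k$. Define $\Psi_\pi(t)=\mathbb Ec_S$, with $S$ as in Lemma 1(ii). After averaging over the negatives, $S$ has law $\mathrm{Bin}(n,z/B)$. So $\Psi_\pi$ realizes $\pi$.

Next we show that $\Psi_\pi$ has the least gradient bound. Symmetrizing a realization over its arguments gives a realization and does not increase the gradient bound. Let $F$ be the difference between a symmetric realization and $\Psi_\pi$. It has mean zero under every finitely supported law. For fixed $t_1,\dots,t_n$, the homogeneous polynomial

$$\sum_{i_1,\dots,i_n}a_{i_1}\cdots a_{i_n}F(t_{i_1},\dots,t_{i_n})$$

therefore vanishes on the simplex, and hence identically. Its coefficient of $a_1\cdots a_n$ is $n!\,F(t)$, so $F=0$.

To compute the bound, let $S_j$ be the sum $S$ without its $j$-th term. Then

$$\partial\Psi_\pi/\partial t_j=p_j\,\mathbb E\,[c_{S_j+1}-c_{S_j}].$$

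This expression is affine in each $p_l$ separately. So $\|\nabla\Psi_\pi\|_1$ is convex in each $p_l$, and its maximum over $[0,1]^n$ is attained at a vertex. At a vertex with $k\ge1$ ones it equals $k|c_k-c_{k-1}|$, and at the origin it is zero. Hence the gradient bound is $G=\max_kk|c_k-c_{k-1}|$.

Finally, $\pi-\log$ has an interior minimum at $1$, so $\pi'(1)=1$. With $S\sim\mathrm{Bin}(n,1/B)$, differentiating the expansion of $\pi$ gives

$$1=\pi'(1)=\sum_{k=1}^nk(c_k-c_{k-1})\Pr(S=k)\le G\Pr(S\ge1)=G/G_{n,B}.$$

Equality forces $c_k-c_{k-1}=G_{n,B}/k$ for every $k$. Together with $\pi(1)=0$, this determines $\pi$. By Lemma 1(ii) and (iii), it is $\pi_n$. ∎

### A.7 The variance of the second term

*Proof of Theorem 5.* We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1). If $F$ is a square-integrable function of independent variables, and $F_j$ does not depend on the $j$-th variable, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.

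Write $G=G_{n,B}$ and $q=z/B$. Take $F=G\,\mathbb E[H_S\mid t]$ and $F_j=G\,\mathbb E[H_{S_j}\mid t]$. By Lemma 1(ii), $F$ differs from $\Psi_{n,B}(t)$ by a constant, and

$$F-F_j=G\,p_j\,\mathbb E\big[(1+S_j)^{-1}\mid t\big].$$

The two random factors are independent, and $S_j\sim\mathrm{Bin}(n-1,q)$. The identity $\binom{n-1}k\frac1{(k+1)(k+2)}=\frac1{n(n+1)}\binom{n+1}{k+2}$ gives

$$\mathbb E(1+S_j)^{-2}\le2\,\mathbb E\frac1{(S_j+1)(S_j+2)}\le\frac2{n^2q^2}.$$

By Jensen's inequality,

$$\operatorname{Var}\Psi_{n,B}(t)\le G^2\,n\,\mathbb E[p_1^2]\,\min\Big(1,\frac2{n^2q^2}\Big).\tag{6}$$

Since $\mathbb E[p_1^2]\le q$, the right side is at most $G^2\min(nq,2/(nq))\le\sqrt2\,G^2$.

At $T=\log r$, we have $q=1/B$ and $\mathbb E[p_1^2]=\mathbb E_{\mathbb Q}[r^2]/B^2$. Put $x=n/B$. Then (6) is at most

$$\frac{\mathbb E_{\mathbb Q}[r^2]}n\cdot\frac{\min(x^2,2)}{(1-e^{-x})^2}.$$

The last factor increases for $x\le\sqrt2$ and decreases afterwards. Its maximum is $2/(1-e^{-\sqrt2})^2<3.5$. ∎
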